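# A Short Proof That the Full Class of Omega-Regular Languages Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farzan, Chen, Clarke, Tsay, and Wang showed that a Büchi automaton for any ω-regular language can be learned from membership and equivalence queries. Their algorithm applies Angluin's L\* to a finite-word encoding of the language. We give a shorter proof based on a different translation from finite automata to Büchi automata, which follows three runs of the finite automaton and waits for two of them to merge. One lemma about this translation provides both the treatment of counterexamples and termination. If the encoding has a deterministic automaton with $n$ states, the learner asks at most $n$ equivalence queries and runs in polynomial time. The bound on the size of its output drops from $n^3+n^5$ to $n+n^2+n^3$.

## 1 Introduction

Assume-guarantee reasoning verifies a system one component at a time, using an assumption to stand for the other components. Cobleigh, Giannakopoulou, and Păsăreanu [8] showed how to generate such assumptions with Angluin's algorithm L\* [1]. This algorithm infers a regular language by asking a teacher whether given words belong to it and whether given automata recognize it. To treat liveness properties in the same way, one needs to learn languages of infinite words.

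The obstacle is that the right congruence of an ω-regular language may be too coarse to supply the states of an automaton. Maler and Pnueli [11] learned a subclass where this does not happen. Farzan et al. [9] reached the full class by running L\* on
$$L_\$=\{u\$v \mid u\in\Sigma^*,\ v\in\Sigma^+,\ uv^\omega\in L\},$$
which Calbrix, Nivat, and Podelski [7] had proved regular. Since L\* deals in finite words and the teacher in infinite ones, conjectures must be translated in one direction and counterexamples in the other. The difficulty is that a conjecture may accept one encoding of an infinite word and reject another.

In [9], a conjecture is translated, following [7], into a union of languages $MN^\omega$. The analysis uses a lemma on the ultimately periodic words of such languages and a characterization of the languages $L_\$$ by *saturation*. A counterexample is translated by building an automaton for all of its encodings. That construction rests either on [7] or on a development of canonical forms and periodicity. Later, Angluin and Fisman [3] learned families of finite automata, which can be more succinct, from a teacher for such families. Li, Chen, Zhang, and Liu [10] adapted this to a teacher for Büchi automata. Their complete algorithm again uses a variant of the translation in [7] and an automaton for all encodings. The complexity of testing saturation is studied in [5].

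We keep the outer scheme of [9] and replace both translations. The Büchi automaton is given by three transition rules, and a counterexample is found by scanning a short explicit list. The proof needs no decomposition into languages $MN^\omega$, no saturation, no canonical forms, and no automaton for the encodings of a word. It uses L\* on finite words as its only black box. The saturation theorem becomes a corollary.

Several of the ideas have earlier sources. Merging runs are a classical device in proofs of McNaughton's theorem; see Thomas [12]. Bergsträßer, Ganardi, Lin, and Zetzsche [4] use a Büchi automaton that follows a constant number of merged runs to detect infinite cliques in automatic relations, and our automaton applies the same principle. The loop equations in the second case of Lemma 2 are those of [7]. Rotations and bounded powers of a period serve as witnesses in the saturation test of [2].

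## 2 Preliminaries

Fix a finite alphabet $\Sigma$ and a symbol $\$\notin\Sigma$. We write $\Sigma^*$, $\Sigma^+$, and $\Sigma^\omega$ for the finite, nonempty finite, and infinite words, and $\epsilon$ for the empty word. For $u\in\Sigma^*$ and $v\in\Sigma^+$, the word $uv^\omega$ is *ultimately periodic*, and $u\$v$ is an *encoding* of it.

All deterministic finite automata (DFAs) are complete, and $p\cdot z$ denotes the state reached from $p$ on the word $z$. A *Büchi automaton* is a nondeterministic finite automaton that accepts an infinite word when some run on it from an initial state visits final states infinitely often. The languages $L(\mathcal B)$ of such automata $\mathcal B$ are the *ω-regular* languages.

A *teacher* for an ω-regular language $L$ answers two kinds of queries. Given $(u,v)$, it says whether $uv^\omega\in L$. Given a Büchi automaton $\mathcal B$, it either confirms that $L(\mathcal B)=L$ or returns a pair $(u,v)$ such that $uv^\omega$ lies in exactly one of the two languages. This is the model of [9]. The next theorem guarantees that a teacher can always answer, and plays no other part in the proof of the main result.

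**Theorem 1.** *(Büchi) [6] Two ω-regular languages that contain the same ultimately periodic words are equal.*

For a language of finite words, the corresponding queries concern finite words and DFAs.

**Theorem 2.** *(Angluin) [1] Let $R\subseteq\Gamma^*$ have a minimal DFA with $n$ states. As long as its queries about $R$ are answered correctly, L\* keeps conjecturing DFAs with at most $n$ states until one recognizes $R$. This happens by the $n$-th conjecture at the latest. The time spent up to any point is polynomial in $n$, $|\Gamma|$, and the length of the longest counterexample received so far.*

**Theorem 3.** *(Calbrix, Nivat, and Podelski) [7] If $L$ is ω-regular, then some DFA recognizes $L_\$$.*

*Proof.* The standard argument is included in Appendix A.1. □

## 3 Ultimately Periodic Words

Throughout this section, $\mathcal A$ is an arbitrary DFA over $\Sigma\cup\{\$\}$, with state set $Q$, initial state $q_0$, final states $F$, and $k=|Q|$. We assume nothing about its language.

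**Definition 1.** *The Büchi automaton $\mathcal B(\mathcal A)$ over $\Sigma$ has as its states the disjoint union of $Q$, $Q\times F$, and $Q^3$. Its initial state is $q_0$. Its final states are the pairs in $Q\times F$, called* checkpoints. *Its transitions on $a\in\Sigma$ are as follows.*

1. *From $p$, go to $p\cdot a$, or to $(p\cdot a,\,f)$ for any $f\in F$.*
2. *From $(p,r,s)$, go to $(p\cdot a,\,r\cdot a,\,s\cdot a)$. If $r\cdot a=s\cdot a\in F$, there is also a transition to $(p\cdot a,\,r\cdot a)$.*
3. *From $(p,r)$, move as from $(p,\,r,\,p\cdot\$)$.*

Thus $\mathcal B(\mathcal A)$ has at most $k+k^2+k^3$ states. The first component runs $\mathcal A$ on the input. The second is a reference run, which is started once and never reset. At each checkpoint, the third component starts the run that $\mathcal A$ would follow if $\$$ were inserted there. It must merge with the reference run by the next checkpoint. Runs that have merged never separate, which gives an exact description of the paths between checkpoints.

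**Lemma 1.** *Let $x,y\in\Sigma^+$, and let $(p,r)$ and $(p',r')$ be checkpoints.*

*(a) There is a path labeled $x$ from $q_0$ to $(p,r)$ if and only if $p=q_0\cdot x$.*

*(b) There is a path labeled $y$ from $(p,r)$ to $(p',r')$ if and only if*
$$p'=p\cdot y\qquad\text{and}\qquad r'=r\cdot y=p\cdot\$y .$$

*Proof.* (a) The first component always follows $\mathcal A$. Conversely, rule 1 provides the path.

(b) If the equations hold, move through triples and enter $(p',r')$ on the last letter. Conversely, along any path from $(p,r)$ the first two components follow $\mathcal A$, so $p'=p\cdot y$ and $r'=r\cdot y$. Write $y=y_1y_2$, where $y_1\neq\epsilon$ leads to the next checkpoint on the path. Rules 2 and 3 give $r\cdot y_1=p\cdot\$y_1$. Reading $y_2$ on both sides gives $r\cdot y=p\cdot\$y$. □

We now compare the verdict of $\mathcal B(\mathcal A)$ on $uv^\omega$ with the verdicts of $\mathcal A$ on its encodings. Only the obvious encodings are needed.

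**Definition 2.** *An* unrolling *of $(u,v)\in\Sigma^*\times\Sigma^+$ is a word*
$$uv^iv_1\,\$\,(v_2v_1)^j,\qquad\text{where } v=v_1v_2,\quad v_2\ne\epsilon,\quad i\ge0,\quad j\ge1 .$$
*It is* short *if $i<k$ and $j\le k$.*

Every unrolling encodes $uv^\omega$. There are $k^2|v|$ short unrollings, each of length at most $|u|+2k|v|$.

We use one consequence of the pigeonhole principle. For any state $p$ and word $z$, there are $0\le c<c+d\le k$ with $p\cdot z^c=p\cdot z^{c+d}$. Hence the sequence $p,\ p\cdot z,\ p\cdot z^2,\dots$ takes all its values within its first $k$ terms. Moreover, $k!\ge c$ and $d$ divides $k!$, so
$$p\cdot z^{k!}z^{k!}=p\cdot z^{k!}. \tag{1}$$

**Lemma 2.** *Every $(u,v)\in\Sigma^*\times\Sigma^+$ has a short unrolling $w$ such that*
$$\mathcal A\text{ accepts } w\iff \mathcal B(\mathcal A)\text{ accepts } uv^\omega .$$

*Proof.* We first find such an unrolling without regard to its length.

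*Suppose that $\mathcal B(\mathcal A)$ accepts $uv^\omega$.* An accepting run is at a checkpoint after infinitely many prefixes of the form $uv^iv_1$, where $v_1$ is a proper prefix of $v$. Two of these prefixes have the same $v_1$. Call them $x$ and $xy$, so that $x\$y$ is an unrolling. Let $(p,r)$ and $(p',r')$ be the two checkpoints. By Lemma 1,
$$q_0\cdot x\$y=p\cdot\$y=r'\in F,$$
so $\mathcal A$ accepts $x\$y$.

*Suppose that $\mathcal B(\mathcal A)$ rejects $uv^\omega$.* Put $e=v^{k!}$, $q=q_0\cdot ue$, and $f=q\cdot\$e$. By (1),
$$q=q\cdot e\qquad\text{and}\qquad f=f\cdot e=q\cdot\$e .$$
If $f$ were in $F$, Lemma 1 would give a path labeled $ue$ from $q_0$ to the checkpoint $(q,f)$, and a loop labeled $e$ at that checkpoint. These would form an accepting run on $uv^\omega$. Hence $f\notin F$, and $\mathcal A$ rejects the unrolling $ue\$e$.

It remains to shorten the unrolling. By the observation preceding (1), we can replace $i$ by a value below $k$ without changing $q_0\cdot uv^i$. By the same observation, starting from the state reached after the first copy of $v_2v_1$ that follows $\$$, we can replace $j$ by a value in $\{1,\dots,k\}$ without changing the last state. □

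Lemma 2 is all that the learner needs. It also yields the saturation theorem of [7], which is Theorem 4 of [9], with a cubic automaton. Call $R\subseteq\Sigma^*\$\Sigma^+$ *saturated* if, for each ultimately periodic word, it contains either all of its encodings or none.

**Corollary 1.** *If $\mathcal A$ recognizes a saturated language $R$, then $R=L(\mathcal B(\mathcal A))_\$$. If $\mathcal A$ recognizes $L_\$$ for an ω-regular language $L$, then $\mathcal B(\mathcal A)$ recognizes $L$.*

*Proof.* Given $(u,v)$, take $w$ from Lemma 2. Then $u\$v\in R$ if and only if $w\in R$, if and only if $\mathcal B(\mathcal A)$ accepts $uv^\omega$. The second claim follows by Theorem 1, since $L_\$$ is saturated. □

## 4 Learning ω-Regular Languages

The learner runs L\* over $\Sigma\cup\{\$\}$ with target $L_\$$, and answers its queries with the help of the teacher for $L$.

**Membership Queries:** If the queried word is $u\$v$ with $u\in\Sigma^*$ and $v\in\Sigma^+$, ask whether $uv^\omega\in L$ and pass on the answer. For every other word, answer no.

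**Equivalence Queries:** When L\* conjectures a DFA $\mathcal A$, do the following.

1. Submit $\mathcal B(\mathcal A)$ to the teacher. If the teacher confirms it, output it and stop.
2. Otherwise receive a counterexample $(u,v)$, and ask whether $uv^\omega\in L$.
3. Run $\mathcal A$ on the short unrollings of $(u,v)$. Return to L\* one on which the verdict of $\mathcal A$ differs from the answer in step 2.

The following is the main result of [9]. We state it with explicit resource bounds, since termination alone could be achieved by enumerating all Büchi automata.

**Theorem 4.** *Given a teacher for any ω-regular language $L\subseteq\Sigma^\omega$, the algorithm outputs a Büchi automaton recognizing $L$. Let $n$ be the number of states of the minimal DFA for $L_\$$, and let $m\ge1$ bound $|u|+|v|$ over the teacher's counterexamples. Then:*

- *the algorithm asks at most $n$ equivalence queries;*
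- *its running time, and hence its number of membership queries, is polynomial in $n$, $m$, and $|\Sigma|$;*
- *its output has at most $n+n^2+n^3$ states.*

*Proof.* The number $n$ is finite by Theorem 3. Membership queries are answered correctly by the definition of $L_\$$.

Suppose that the teacher refutes $\mathcal B(\mathcal A)$ with $(u,v)$. The short unrolling $w$ of Lemma 2 satisfies
$$\mathcal A\text{ accepts }w\iff\mathcal B(\mathcal A)\text{ accepts }uv^\omega\iff uv^\omega\notin L .$$
The search in step 3 therefore succeeds. Whichever word it returns encodes $uv^\omega$, so that word belongs to $L_\$$ exactly when $uv^\omega\in L$. It is thus a valid counterexample to $L(\mathcal A)=L_\$$.

All answers given to L\* are therefore correct. By Theorem 2, it can receive at most $n-1$ counterexamples. So the teacher confirms one of the first $n$ automata submitted, and that automaton recognizes $L$.

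Every conjecture has at most $n$ states, which gives the bound on the output. In each round, the learner builds $\mathcal B(\mathcal A)$ and runs $\mathcal A$ on at most $n^2m$ words of length at most $2nm$. This takes polynomial time. The counterexamples passed to L\* are among these words, so L\* also takes polynomial time, by Theorem 2. □

*Example 1.* Let $\Sigma=\{a,b\}$ and $L=\Sigma^*a^\omega$. Suppose that the conjecture $\mathcal A$ is the minimal DFA for $\Sigma^*\$a\Sigma^*$, with final state $f$. The only reachable checkpoint is $(q_0,f)$. By Lemma 1, its loops are labeled by the words that begin with $a$. Hence $\mathcal B(\mathcal A)$ accepts the words with infinitely many $a$'s, and the teacher may return $(\epsilon,ba)$. The encoding $\$ba$ is of no use to L\*, since $\mathcal A$ correctly rejects it. The short unrolling $b\$ab$ is accepted by $\mathcal A$ and lies outside $L_\$$, so step 3 may return it.

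## 5 Conclusions and Future Work

Learning an arbitrary ω-regular language reduces to L\* through a single fact: on each ultimately periodic word, $\mathcal B(\mathcal A)$ agrees with the verdict of $\mathcal A$ on some short unrolling. Since this holds for every DFA, intermediate conjectures need no separate analysis, and need not even be contained in $\Sigma^*\$\Sigma^+$.

As in [9], the relevant size is that of the minimal DFA for $L_\$$, which can be much larger than a smallest Büchi automaton for $L$. We have not evaluated the construction experimentally, and we do not know whether the cubic bound is optimal.

## A Appendix

### A.1 Proof of Theorem 3

We use Büchi's transition profiles [6]. Let $\mathcal C$ be a Büchi automaton for $L$. The *profile* of $z\in\Sigma^*$ records, for each pair $(c,c')$ of states of $\mathcal C$, whether some path labeled $z$ leads from $c$ to $c'$, and whether some such path visits a final state. There are finitely many profiles, and the profile of $za$ is determined by the profile of $z$ and the letter $a$. A DFA can therefore check that its input has the form $u\$v$ with $u\in\Sigma^*$ and $v\in\Sigma^+$, while computing the profiles of $u$ and $v$.

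These two profiles determine whether $uv^\omega\in L$. Indeed, let $u'\in\Sigma^*$ and $v'\in\Sigma^+$ have the same profiles as $u$ and $v$. Cut an accepting run on $uv^\omega$ into segments labeled $u,v,v,\dots$. Replace them by segments labeled $u',v',v',\dots$ with the same endpoints, each visiting a final state whenever the original does. The result is an accepting run on $u'v'^\omega$. With the appropriate choice of final states, the DFA thus recognizes $L_\$$. □
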